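# Firing Process Networks That Recount Their Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A firing process network counts its conditional probability tables once and then fires with these tables frozen. We ask what happens if the data themselves are fired and each table is counted again before it is used. Firing a node then means shuffling one column of the data among the rows that agree on its information source. Consider $N$ samples of $n$ variables, a fixed alphabet and a given graph of bounded degree. If every table cell has a count of at least $M$, the limiting model is within KL-divergence $O(n\sqrt N\log^{3/2}(nN)/M)$ of the maximum likelihood Markov network, whatever the source of the data. If the data come from a Markov network on this graph whose conditional probabilities are bounded below, and $N\ge C\log n$, the limit has the optimal expected error $O(n/N)$. Both results rest on a connectivity theorem for data sets with equal clique counts, and neither needs a mixing assumption. We bound the time needed to reach error $O(n/N)$ only under such an assumption.

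## 1 INTRODUCTION

This paper studies whether the two local operations of a firing process network, counting and firing, suffice for maximum likelihood estimation.

The firing process network (Takabatake and Akaho, 2012) replaces the manifold $\mathcal M_G$ of a Markov network by $n$ manifolds, one for each node. It is equivalent to the general dependency network (Heckerman et al., 2000; Takabatake and Akaho, 2021). Node $i$ sets its table to the conditional distribution $\pi(X_i|Y_i)$ of the empirical distribution $\pi$. The nodes then fire repeatedly, and the limiting distribution $\pi'$ is the model. This avoids the difficult projection
$$\pi_{ML}=\arg\min_{p\in\overline{\mathcal M_G}}KL(\pi\|p).$$
In experiments with data drawn from an Ising model $\pi_{real}$, Takabatake and Akaho observed that
$$KL(\pi\|\pi')\le KL(\pi\|\pi_{real}),\qquad KL(\pi'\|\pi_{real})\le KL(\pi\|\pi_{real}).\tag{1}$$
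The distribution $\pi_{ML}$ satisfies both inequalities by Pythagoras' theorem. For $\pi'$, both can fail (Section 5.1).

Only the first firing uses a table that was counted from the distribution on which it acts. We therefore ask: *what does the network learn if every node counts again just before it fires?* We call the result the *recounting firing process*. Our answer is that the constraints of the Markov network return, although no node imposes them.

- For a bounded-degree graph and any data whose tables have large enough counts, the limit is close to $\pi_{ML}$ (Theorem 2).
- For data from a distribution in $\mathcal M_G$, the expected error never increases in time, and the limit satisfies both inequalities (1) in expectation (Theorem 3).
- If in addition the degree is bounded, the conditional probabilities are bounded below and $N\ge C\log n$, the expected error of the limit is $O(n/N)$ (Theorem 4).

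The main difficulty is that the process is a reducible Markov chain on data sets. Its moves are swaps of the kind used in exact conditional tests (Besag and Clifford, 1989; Diaconis and Sturmfels, 1998). Conditional independence swaps connect all contingency tables with equal clique counts only when the graph is decomposable (Dobra, 2003; Geiger, Meek and Sturmfels, 2006). For general graphs they connect tables in which all cells of the joint table are large (see Diaconis, Eisenbud and Sturmfels, 1998), which requires exponentially many samples.

The closest work is that of Kahle, Rauh and Sullivant (2014). They show that positive clique counts suffice for certain graphs, including binary cycles, and that for other graphs even large clique counts do not. Their proofs use a known Markov basis, and they ask for methods that do not. Our Theorem 1 uses no Markov basis and holds for every bounded-degree graph. It places its condition on the counts of each node together with its information source, and it connects all data sets that meet this condition. In the setting of Theorem 4, $O(\log n)$ samples meet it, and this order is necessary (Section 5.2).

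Related ideas appear elsewhere. One of the Gaussian algorithms of Speed and Kiiveri (1986) keeps the clique marginals fixed while imposing conditional independences in turn. Caputo and Sinclair (2024) exchange spins between copies of a system whose interactions are known. Abbeel, Koller and Ng (2006) and Lowd (2012) compute Markov network parameters from local tables by explicit formulas. Our process computes no such parameters.

Section 2 formulates the process, and Section 3 studies its communicating classes. Section 4 analyzes the model distribution. Section 5 gives two examples, and the Appendix states the standard facts that we use.

## 2 RECOUNTING FIRING PROCESS

### 2.1 NODE

There are $n\ge2$ nodes with values in $\{0,\dots,q-1\}$, where $q\ge2$. A directed graph $G$ is fixed in advance. Node $i$ has the information source $Y_i$, whose node numbers form the set $\mathfrak y_i$. Its *family* is $F_i=\{i\}\cup\mathfrak y_i$, and its table has $k_i=(q-1)q^{|\mathfrak y_i|}$ free parameters. Each node is joined, in one direction or both, to at most $d$ others.

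A data set $D$ is an $N\times n$ array with rows $x^1,\dots,x^N$ and empirical distribution $\pi_D$. To *fire node $i$ on $D$*, we group the rows by their value of $Y_i$. Within each group, we permute the entries of column $i$ uniformly at random.

Each row thus receives a value distributed as $\pi_D(X_i|y_i)$, the table counted from the current data. The values are drawn without replacement.

### 2.2 FORMULATION OF THE PROCESS

Let $D^0=D$ and $\pi=\pi_D$. At each time we choose a node $i$ with probability $c(i)>0$ and fire it on $D^t$ to obtain $D^{t+1}$. The *model distribution* at time $t$ is
$$\hat\pi_t=\mathbb E[\pi_{D^t}\mid D^0],$$
the law of a random row of $D^t$.

Firing node $i$ replaces an array by a uniformly chosen one that has the same other columns and the same counts on $F_i$. The transition matrix is therefore symmetric, with a positive diagonal. Hence the law of $D^t$ converges to the uniform distribution on the communicating class $\mathcal K(D)$, and
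$$\hat\pi_\infty=\frac1{|\mathcal K(D)|}\sum_{D'\in\mathcal K(D)}\pi_{D'}.$$

We call $D$ *$M$-filled* if, for every $i$, every value of $(X_i,Y_i)$ occurs in at least $M$ rows. We will repeatedly use the following observation.

$(*)$ If at most $s$ single-entry changes are made in each column, every count on a family falls by at most $(d+1)s$.

Logarithms are natural. Constants $C,C_1,\dots$ depend only on $d$ and $q$ unless stated otherwise, and $C$ may change from line to line.

### 2.3 INFORMATION GEOMETRY OF THE PROCESS

When node $i$ fires on $D$, the expected new empirical distribution is $\pi_D(X_{-i})\pi_D(X_i|Y_i)$. This is the m-projection of $\pi_D$ onto the conditional part manifold of the recounted table. In contrast to the frozen case, the $n$ manifolds now move with the data.

A *clique* is a nonempty set $S$ such that $S\subseteq F_i$ for all $i\in S$. Thus only bi-directed edges form cliques. Let $\mathcal M_G$ be the set of positive distributions with $p(X_i|X_{-i})=p(X_i|Y_i)$ for all $i$.

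For each clique $S$ and each $\sigma\in\{1,\dots,q-1\}^S$, put $\tau_{S,\sigma}(x)=1[x_S=\sigma]$. The vector $\tau(x)$ has $k$ components, where $n\le k\le nq^{d+1}$. The *clique counts*
$$T(D)=\sum_r\tau(x^r)$$
determine the marginals of $\pi_D$ on all cliques. The manifold $\mathcal M_G$ is the exponential family with statistic $\tau$ (Fact A).

Firing node $i$ preserves $T$, because each clique either avoids $i$ or lies in $F_i$. So $\mathcal K(D)$ is contained in the *fiber*
$$\mathcal F(D)=\{D':T(D')=T(D)\},$$
and every $\hat\pi_t$ has the clique marginals of the data. By Fact B, for $0\le t\le\infty$ and $p\in\mathcal M_G$,
$$KL(\hat\pi_t\|p)=KL(\hat\pi_t\|\pi_{ML})+KL(\pi_{ML}\|p),\tag2$$
$$KL(\hat\pi_t\|\pi_{ML})=H(\pi_{ML})-H(\hat\pi_t).\tag3$$
The process therefore moves inside the m-flat manifold that meets $\overline{\mathcal M_G}$ at $\pi_{ML}$. Whether it gets near that point depends on how much of the fiber it can reach.

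## 3 COMMUNICATING CLASSES

### 3.1 STEPS AND WALKS

A *type* is a triple $e=(i,y,a)$, where $y$ is a value of $Y_i$ and $a\ne0$. A *forward step* of type $e$ changes $x_i$ from $0$ to $a$ in a row with $Y_i=y$. A *backward step* is the reverse change. Each node has fewer than $q^{d+1}$ types.

A forward step changes $\tau$ by a vector $\partial e$ that depends only on $e$. We extend $\partial$ linearly.

A forward step in one row, together with a backward step of the same type in another row, is a *swap*. Every swap is a possible outcome of a firing.

A *walk* is a sequence of steps on a single row. Its *flow* is the vector, indexed by types, that counts forward steps minus backward steps. The flow of a walk generally depends on more than the clique counts of its endpoints. The first lemma removes this dependence by inserting short detours.

**Lemma 1)** *There is an integer matrix $\Lambda$ with $\|\Lambda v\|_\infty\le C_1\|v\|_\infty$ for all $v$ that has the following property. For every $x$, some walk $\gamma_x$ from the zero row to $x$ has flow $\Lambda\tau(x)$ and changes each node at most $C_1$ times. In particular, $\partial\Lambda\tau(x)=\tau(x)$.*

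Proof) Write $0\leadsto x$ for the walk that sets the nonzero entries of $x$ in increasing order of node number, and let $U(x)$ be its flow. A component of $U(x)$ that belongs to node $i$ equals 0 or 1, and it depends only on $x_{F_i}$.

For any set $S$ of nodes and $\sigma\in\{1,\dots,q-1\}^S$, let $[\sigma_A]$ be the row that equals $\sigma$ on $A\subseteq S$ and is zero elsewhere. Define
$$\hat U(S,\sigma)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,U([\sigma_A]).$$
Möbius inversion gives
$$U(x)=\sum_{\emptyset\ne S\subseteq\operatorname{supp}x}\hat U(S,x_S).\tag4$$
A component of $\hat U(S,\sigma)$ that belongs to node $i$ vanishes unless $S\subseteq F_i$, and its absolute value is at most $2^{d+1}$.

For cliques $S$, let $\hat U(S,\sigma)$ be column $(S,\sigma)$ of $\Lambda$. Then $\|\Lambda v\|_\infty\le(2q)^{d+1}\|v\|_\infty$, and the clique terms of (4) sum to $\Lambda\tau(x)$.

Now let $S$ lie in some family without being a clique. Choose $j,l\in S$ with $l\notin F_j$. For $A\subseteq S\setminus\{j,l\}$, let $z=[\sigma_A]$. Let $z^j$, $z^l$ and $z^{jl}$ be the rows obtained from $z$ by also setting the indicated nodes according to $\sigma$.

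The steps $z\to z^j$ and $z^l\to z^{jl}$ have the same type, because $l\notin F_j$. Hence the closed walk
$$0\leadsto z^{jl}\to z^l\leadsto0\leadsto z\to z^j\leadsto0$$
has flow $U(z^{jl})-U(z^l)-U(z^j)+U(z)$. The vector $\hat U(S,\sigma)$ is a signed sum of at most $2^d$ such flows, and a closed walk can be run in either direction. So $-\hat U(S,\sigma)$ is the flow of a closed walk at the zero row that changes only nodes of $S$, each at most $6\cdot2^d$ times.

To form $\gamma_x$, run these closed walks for all non-clique terms of (4) with $S$ inside a family, and then run $0\leadsto x$. The flow is $\Lambda\tau(x)$. Each node lies in at most $(d+1)2^{d+1}$ subsets of families, so it changes a bounded number of times.

(End of Proof)

### 3.2 RESERVOIR

We next build a small group of rows that can act as the swap partner for any step.

Color the nodes with $d^2+1$ colors so that nodes at distance one or two, ignoring directions, have different colors. Number the types of each node by distinct integers from $1,\dots,q^{d+1}$. The *index* of a type is the pair formed by the color of its node and its number. There are $b=(d^2+1)q^{d+1}$ indices. Distinct types with the same index belong to nodes with disjoint families.

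Fix an integer $K\ge1$ and give each index a block of $2K$ rows. For an integer vector $u$ indexed by types, with $\|u\|_\infty\le K$, define the *reservoir* $\mathcal B(u)$ as follows. For each type $e=(i,y,a)$, in the block of $e$:

- all rows have $Y_i=y$;
- the first $K-u_e$ rows have $X_i=a$, and the others have $X_i=0$.

All remaining entries are zero. The disjointness of the families makes this definition consistent. The reservoir has $B=2Kb$ rows.

A forward step of type $e$ in an outside row can be performed as a swap with the last row of the block that has $X_i=a$. This raises $u_e$ by one. A backward step uses the first row that has $X_i=0$, and it lowers $u_e$ by one. So outside rows can follow any walks by means of swaps, as long as the accumulated flow $u$ satisfies $\|u\|_\infty\le K$. The reservoir is then exactly $\mathcal B(u)$.

**Lemma 2)** *If $D$ is $M$-filled and $M>(2d+3)B$, then $D$ communicates with a data set whose first $B$ rows are $\mathcal B(0)$.*

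Proof) Each of the first $B$ rows can be turned into its target by at most two steps per node. We perform each step as a swap with one of the other $N-B$ rows. Among those rows, every family pattern initially occurs at least $M-B$ times. By $(*)$, its count falls by at most $2(d+1)B$ in total. So a partner is always available.

(End of Proof)

### 3.3 CONNECTIVITY

**Theorem 1)** *There is a constant $C_2=C_2(d,q)$ with the following property. If*
$$M\ge C_2\min\{n,\sqrt{N\log n}\},$$
*then any two $M$-filled data sets with $N$ rows and equal clique counts communicate.*

Proof) Let $L=\min\{n,\sqrt{N\log n}\}$ and $K=\lceil C_3L+2C_1\rceil$, where $C_3$ is fixed below. Choose $C_2$ so large that Lemma 2 applies. We may then assume that both data sets begin with $\mathcal B(0)$.

Let $x^r$ and $\tilde x^r$, for $r>B$, be their remaining rows, and put
$$v_r=\Lambda\big(\tau(\tilde x^r)-\tau(x^r)\big).$$
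These vectors sum to zero and satisfy $\|v_r\|_\infty\le C_1$. Their dimension is some $m\le nq^{d+1}$.

We claim that they can be ordered so that all partial sums have norm at most $C_3L$. Steinitz's lemma (Fact C) gives an order with the bound $C_1m$. This suffices when $N>n^2$, and also whenever $L=n$. Alternatively, take a random order. By Hoeffding's inequality (Fact D) and a union bound, all partial sums have norm at most $C_1\sqrt{2N\log(4mN)}$ with probability at least $1/2$. When $N\le n^2$, this is at most $C\sqrt{N\log n}$. The claim follows.

Treat the rows in this order. Move row $r$ backward along $\gamma_{x^r}$ and then forward along $\gamma_{\tilde x^r}$. This walk has flow $v_r$ and changes each node at most $2C_1$ times. The accumulated flow therefore never exceeds $C_3L+2C_1\le K$ in norm, so every step can be performed as a swap with the reservoir.

At the end, the accumulated flow is $\sum_rv_r=0$. The reservoir has returned to $\mathcal B(0)$, and we have reached the second data set.

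(End of Proof)

The use of Steinitz's lemma to keep a sequence of moves feasible is familiar from integer programming (Eisenbrand and Weismantel, 2020). The reservoir is in the spirit of the absorbing method of combinatorics.

## 4 MODEL DISTRIBUTION

### 4.1 ARBITRARY DATA

We first make no assumption about where the data come from. By (3), it suffices to show that $\hat\pi_\infty$ has nearly maximal entropy. As in conditional limit theorems (Csiszár, 1984), we obtain this by showing that $\mathcal K(D)$ is large.

**Theorem 2)** *For every $M$-filled data set with $M\ge1$,*
$$KL(\hat\pi_\infty\|\pi_{ML})\le C\,\frac{n\sqrt N\,\log^{3/2}(nN)}{M}.$$

Proof) Let $\Delta=\sqrt{N\log(nN)}$ and $\lambda=C_4\Delta/M$, where $C_4$ is large. If $\lambda>1$, the claim follows from (3), since $H(\pi_{ML})\le n\log q$. So assume $\lambda\le1$.

Draw an array $\tilde D$ with $N$ independent rows from the distribution $(1-\lambda)\pi_{ML}+\lambda\pi$. Its expected clique counts equal $T(D)$, and each of its expected family counts is at least $\lambda M=C_4\Delta$. By Fact D, with probability at least $1-C/(nN^2)$,
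$$\|T(\tilde D)-T(D)\|_\infty\le\Delta\quad\text{and}\quad\tilde D\text{ is }(C_4-1)\Delta\text{-filled}.\tag5$$

Suppose that (5) holds, and put $u=\Lambda(T(D)-T(\tilde D))$. By Lemma 1, $\|u\|_\infty\le C_1\Delta$ and $\partial u=T(D)-T(\tilde D)$.

For each type $e$, apply $|u_e|$ steps of type $e$ to $\tilde D$, in the direction given by the sign of $u_e$. These are single steps, not swaps, and each is made in any row that has the required pattern. Each column changes at most $s=\lceil C_1q^{d+1}\Delta\rceil$ times.

If $C_4$ is large enough, $(*)$ shows that a suitable row always exists and that the result is still $C_2\Delta$-filled. The result has the clique counts of $D$, and $D$ is also $C_2\Delta$-filled. By Theorem 1, the result lies in $\mathcal K(D)$.

Thus at most $|\mathcal K(D)|(qN)^{sn}$ arrays satisfy (5). Conditioning on whether (5) holds gives
$$H(\tilde D)\le\log2+\log|\mathcal K(D)|+sn\log(qN)+\frac C{nN^2}\,Nn\log q.$$
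By concavity of entropy, $H(\tilde D)\ge N\,(H(\pi_{ML})-\lambda n\log q)$.

Finally, the entropy of a uniform element of $\mathcal K(D)$ is at most the sum of the entropies of its rows. By concavity again, $\log|\mathcal K(D)|\le NH(\hat\pi_\infty)$. Combining the three bounds,
$$H(\pi_{ML})-H(\hat\pi_\infty)\le\lambda n\log q+\frac{sn\log(qN)+C}N.$$
Since $M\le N$, the claim follows from (3).

(End of Proof)

### 4.2 DATA FROM A MARKOV NETWORK

For the rest of Section 4, the rows of $D$ are drawn independently from $p=\pi_{real}\in\mathcal M_G$. Define
$$R_t=\mathbb E\,KL(\hat\pi_t\|p).$$
We use the full-conditional divergence of Takabatake and Akaho (2012):
$$FCD(\mu\|p)=\sum_ic(i)\left\langle\log\frac{\mu(X_i|X_{-i})}{p(X_i|X_{-i})}\right\rangle_\mu.$$

**Theorem 3)** *For every graph $G$, every $p\in\mathcal M_G$ and every $N$, the following hold.*

*(a) $\mathbb E\hat\pi_t=p$, and $R_t$ is nonincreasing in $t$.*

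*(b) $R_{t+1}\le R_t-\mathbb E\,FCD(\hat\pi_t\|p)+\frac1N\sum_ic(i)k_i$.*

*(c) $\mathbb E\,KL(\pi\|p)=\mathbb E\,KL(\pi\|\hat\pi_\infty)+\mathbb E\,KL(\hat\pi_\infty\|p)$.*

Proof) The probability of an array under $p^{\otimes N}$ depends only on $T$. Firing any node is symmetric and preserves $T$, so it is reversible with respect to $p^{\otimes N}$. In particular, $D^t\sim p^{\otimes N}$ for all $t$.

Choose a row number uniformly, independently of everything else, and let $Z^t$ be that row of $D^t$. Then $Z^t\sim p$, and its law given $D^0$ is $\hat\pi_t$. Hence $\mathbb E\hat\pi_t=p$, and $R_t$ is the mutual information $I(Z^t;D^0)$.

(a) By reversibility, $R_t=I(Z^0;D^t)$. Since $Z^0\to D^t\to D^{t+1}$ is a Markov chain, this quantity cannot increase.

(b) The node fired at time $t$ is independent of $D^0$. So $R_{t+1}$ is at most the average over $i$ of the mutual information given that node $i$ is fired. Given this, the chain rule yields
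$$I(Z^{t+1};D^0)\le I(Z^t_{-i};D^0)+I(Z^{t+1}_i;D^0,D^t\mid Z^t_{-i}).$$
The first term equals
$$R_t-\mathbb E\left\langle\log\frac{\hat\pi_t(X_i|X_{-i})}{p(X_i|X_{-i})}\right\rangle_{\hat\pi_t}.$$
For the second term, let $y$ be the value of $Y_i$ in $Z^t$. Given $Z^t_{-i}$ alone, $Z_i^{t+1}$ has law $p(X_i|y)$. Given also $D^0$ and $D^t$, it has law $\pi_{D^t}(X_i|y)$. The second term is therefore
$$\sum_y\mathbb E\Big[\frac{N_y}N\,KL\big(\pi_{D^t}(X_i|y)\,\big\|\,p(X_i|y)\big)\Big],$$
where $N_y$ counts the rows of $D^t$ with $Y_i=y$.

KL-divergence is at most $\chi^2$-divergence. Given $N_y>0$, the latter has expectation $(q-1)/N_y$. So the sum is at most $k_i/N$, and averaging over $i$ proves (b).

(c) Given its class, $D$ is uniform on that class. Hence $\hat\pi_\infty=\mathbb E[\pi\mid\mathcal K(D)]$, and
$$\mathbb E\langle\log(\hat\pi_\infty/p)\rangle_\pi=\mathbb E\langle\log(\hat\pi_\infty/p)\rangle_{\hat\pi_\infty}.$$
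Adding $\mathbb E\,KL(\pi\|\hat\pi_\infty)$ to both sides gives (c).

(End of Proof)

Part (c) is a Pythagorean identity. It implies that $\hat\pi_\infty$ satisfies both inequalities (1) in expectation.

### 4.3 NUMBER OF DATA AND ERROR OF THE LIMIT

Let $\pi_U=\mathbb E[\pi\mid T]$, the average of the empirical distributions over the fiber. The statistic $T$ is complete and sufficient, so $\pi_U$ is the minimum variance unbiased estimator of $p$.

**Theorem 4)** *Let $p\in\mathcal M_G$ satisfy $p(x_i|y_i)\ge\delta>0$ for all $i,x_i,y_i$. There are constants $C,\kappa>0$, depending only on $d,q,\delta$, such that the following hold for $N\ge C\log n$.*

*(a) $\mathbb E\big[1-|\mathcal K(D)|/|\mathcal F(D)|\big]\le e^{-\kappa N}$. Consequently, the expected total variation distance between $\hat\pi_\infty$ and $\pi_U$ is at most $e^{-\kappa N}$.*

*(b) $\mathbb E\,KL(\hat\pi_\infty\|p)\le Cn/N$ and $\mathbb E\,KL(\hat\pi_\infty\|\pi_{ML})\le Cn/N$.*

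Proof) In this proof, constants may also depend on $\delta$. Every family pattern has probability at least $\alpha=\delta^{d+1}$. Call $D$ *good* if it is $\alpha N/2$-filled. By Fact D, the probability $\eta$ that $D$ is not good is at most $2nq^{d+1}e^{-\alpha^2N/2}$.

For $N\ge C\log n$ with $C$ large, we have $n\eta\le e^{-\kappa N}$ with $\kappa=\alpha^2/4$. We also have $\alpha N/2\ge C_2\sqrt{N\log n}$. So by Theorem 1, all good arrays in a fiber lie in one class.

(a) Given $T$, the array $D$ is uniform on its fiber. If $D$ is good, then $1-|\mathcal K|/|\mathcal F|\le\Pr(\text{not good}\mid T)$. The expectation in (a) is therefore at most $2\eta\le e^{-\kappa N}$. The distance between the two averages is at most $1-|\mathcal K|/|\mathcal F|$.

(b) By (2), the second bound follows from the first. Let $Z$ be a random row of $D$. Then
$$R_\infty=I(Z;\mathcal K)\le I(Z;T)+H(\mathcal K\mid T).$$
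When $D$ is good, $T$ determines $\mathcal K$. With $h$ denoting the binary entropy, it follows that
$$H(\mathcal K\mid T)\le h(\eta)+\eta Nn\log q\le C/N.$$

Let $T_j=\tau(x^1)+\dots+\tau(x^j)$. By symmetry, $I(Z;T)=I(x^1;T_N)$. We have $I(x^1;T_j)=H(T_j)-H(T_{j-1})$, and this is nonincreasing in $j$ by data processing (as in Kaimanovich and Vershik, 1983). So, with $m=\lfloor N/2\rfloor$,
$$I(Z;T)\le\frac{H(T_N)-H(T_m)}{N-m}.\tag6$$
Each component of $T_N$ is an integer variable with variance at most $N/4$. Fact E gives
$$H(T_N)\le\tfrac k2\log N+Ck.\tag7$$

We now bound $H(T_m)$ from below. For each component $(S,\sigma)$ of $\tau$, pick a node $i\in S$. *Select* the type $e$ of the step $[\sigma_{S\setminus\{i\}}]\to[\sigma_S]$. The vector $\partial e$ equals 1 at $(S,\sigma)$, and all its other nonzero components belong to proper subsets of $S$. Thus the $k$ selected types are distinct, and their vectors $\partial e$ are linearly independent.

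From the first $m$ rows, give each of the $b$ indices of Section 3.2 its own block of $m'=\lfloor m/b\rfloor$ rows. For a selected type $e=(i,y,a)$, call the entry of column $i$ in a row of its block *free* if that row has $Y_i=y$ and $X_i\in\{0,a\}$. Reveal which entries are free, together with the values of all other entries.

Types that share a block have disjoint families. So, given the revealed information, the free entries are independent. Each equals $a$ with probability
$$\frac{p(a|y)}{p(a|y)+p(0|y)}\in[\delta,1-\delta].$$
Therefore $T_m$ is a known vector plus $\sum_eV_e\,\partial e$. Here the $V_e$ are independent binomial variables, and $V_e$ has $n_e$ trials, where $n_e$ is the number of free entries of type $e$.

By linear independence and Fact E, the conditional entropy of $T_m$ is at least $\sum_e\big(\frac12\log(n_e+1)-C\big)$. Each $n_e$ is itself binomial, with $m'$ trials and success probability at least $\alpha$. By Jensen's inequality and Fact E,
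$$\mathbb E\log(n_e+1)\ge-\log\mathbb E\frac1{n_e+1}\ge\log\big((m'+1)\alpha\big)\ge\log\frac{m\alpha}b.$$
Conditioning cannot increase entropy, so
$$H(T_m)\ge\tfrac k2\log m-Ck.\tag8$$
Substituting (7) and (8) into (6) gives $I(Z;T)\le Ck/N$. Since $k\le nq^{d+1}$, this proves (b).

(End of Proof)

For $\delta<1/q$, no estimator improves on the order $n/N$ uniformly over this class. Indeed, every $\mathcal M_G$ contains the positive product distributions. The KL-divergence to a product is at least the sum of the divergences of the marginals, and the usual two-point argument gives a cost of order $1/N$ for each marginal.

### 4.4 COMPUTATIONAL COST

For fixed $d$ and $q$, one firing takes $O(N)$ operations and reads only one family of columns. To sample from $\hat\pi_t$, we run $t$ firings on a copy of the data and output a random row. Unlike the frozen network, this model must keep its data.

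Theorems 2 and 4 concern the limit and say nothing about how fast it is approached. Suppose, however, that for some $\rho>0$,
$$FCD(\mu\|p)\ge\rho\,KL(\mu\|p)\quad\text{for all distributions }\mu.\tag9$$
Since $R_0\le n\log q$, Theorem 3(b) then gives
$$R_t\le(1-\rho)^t\,n\log q+\frac1{\rho N}\sum_ic(i)k_i.$$
Inequality (9) is called approximate tensorization of entropy. For uniform $c$ and sufficiently weak pair interactions, it holds with $\rho$ of order $1/n$ (Caputo, Menz and Tetali, 2015). In that case, on a bounded-degree graph, the error is $O(n/N)$ after $O(n\log N)$ firings. By Theorem 3(a), further firing never increases the expected error.

## 5 EXAMPLES

### 5.1 FROZEN TABLES CAN LOSE THE DATA

Let $G$ be the bi-directed cycle on five binary nodes. Let the data be the five rotations of $11000$ and the five rotations of $11110$. At each node, all patterns of (left neighbor, node, right neighbor) occur except $010$.

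Every table row is therefore defined and gives positive probability to the value 0. The table row for two zero neighbors gives it probability one. With frozen tables, the state $00000$ is absorbing and can be reached from every state. So $\pi'$ is the point mass at $00000$, which is not in the data.

If $\pi_{real}$ is uniform, both inequalities (1) fail:
$$KL(\pi\|\pi')=\infty,\qquad KL(\pi'\|\pi_{real})=\log32>\log3.2=KL(\pi\|\pi_{real}).$$
With recounting, every $\hat\pi_t$ keeps the edge marginals of the data.

### 5.2 LOGARITHMICALLY MANY SAMPLES ARE NEEDED

Let $G$ consist of $n/2$ disjoint bi-directed edges on binary nodes. Let $p$ be uniform, and let $2\le N\le\frac13\log_2n$.

For a given edge, both columns equal $(1,0,\dots,0)$ with probability $4^{-N}\ge n^{-2/3}$. With probability tending to one as $n\to\infty$, two edges have this property.

No firing ever changes these four columns, because each is determined by its information source. The four columns thus agree throughout $\mathcal K(D)$, whereas they agree in only a fraction $1/N$ of the fiber. So Theorem 4(a) requires $N$ of order $\log n$, even if arrays that differ by a permutation of rows are identified.

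## 6 CONCLUSION

The frozen and recounting processes use the same local operations, but they behave differently.

- With frozen tables, the $n$ manifolds are fixed and need not intersect. The model can lose even the one-node marginals of the data.
- With recounting, the clique marginals are conserved. On bounded-degree graphs with sufficiently filled tables, the limit is close to the maximum likelihood Markov network on the bi-directed edges.

The following questions remain open here.

- How fast is the limit approached when (9) holds only with a very small $\rho$?
- Does the error bound in Theorem 4(b) also hold when $N$ is smaller than $C\log n$?
- Which guarantees survive when $G$ is selected from the same data by node-by-node MDL?

### Appendix

**Fact A: Factorization** (Besag, 1974). A positive distribution $p$ belongs to $\mathcal M_G$ if and only if $\log p$ is an affine function of $\tau$.

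The usual proof also covers one-way edges. If $S$ is not a clique, choose $j,l\in S$ with $l\notin F_j$. The Möbius coefficient of $\log p$ at $S$ is a signed sum of terms
$$\log\frac{p(z^{jl})}{p(z^l)}-\log\frac{p(z^j)}{p(z)},$$
and each term vanishes because $p(X_j|X_{-j})$ does not depend on $X_l$. Conversely, every clique that contains $i$ lies in $F_i$.

**Fact B: Pythagoras' theorem** (Csiszár and Shields, 2004). Among all distributions with the clique marginals of $\pi$, a unique one has maximal entropy. It is the maximum likelihood estimate $\pi_{ML}$ in the closure of $\mathcal M_G$. For every $\mu$ with these marginals and every $p\in\mathcal M_G$,
$$KL(\mu\|p)=KL(\mu\|\pi_{ML})+KL(\pi_{ML}\|p).$$
Taking $p$ uniform gives (3).

**Fact C: Steinitz's lemma** (Grinberg and Sevast'yanov, 1980). For any norm on $\mathbb R^m$, finitely many vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $m$.

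**Fact D: Hoeffding's inequality** (Hoeffding, 1963). Let $j$ values in an interval of length $\ell$ be drawn independently, or without replacement from a finite list. Their sum deviates from its mean by at least $s$ with probability at most $2\exp(-2s^2/(j\ell^2))$.

**Fact E: Entropy and binomial estimates.** An integer variable with variance $v$ has entropy at most $\frac12\log\big(2\pi e(v+\frac1{12})\big)$ (Cover and Thomas, 1991). Let $V$ be binomial with $j$ trials and success probability $\beta>0$. Then
$$\mathbb E\frac1{V+1}\le\frac1{(j+1)\beta}.$$
If $\beta\in[\delta,1-\delta]$, every value of $V$ has probability at most $C_\delta/\sqrt{j+1}$, and hence $H(V)\ge\frac12\log(j+1)-\log C_\delta$.
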